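# Weighted Dyck paths with random rates: a condensation transition for long busy periods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a single-server Markovian queue whose arrival rate depends on the number of past arrivals. Bet, Selen and Zocca wrote the probability that the first busy period serves $n$ customers as an alternating sum over $2^{n-1}$ sawtooth-shaped Dyck paths. We ask whether these paths ever describe what the queue actually does. For frozen i.i.d. arrival rates with a continuous law, the answer depends on an explicit parameter $m$. Suppose that $m<1$ and that the rates have a power-law density at the lower edge of their support. Then one term of the sum, selected by the record values of the rates, gives the probability up to a factor with a positive limit in law. Moreover, a long busy period follows the corresponding sawtooth, scaled by $1-m$, and the teeth have Poisson–Dirichlet sizes. If $m\ge1$, the probability is negligible compared with that term and the queue length is $o(n)$. If $m>1$, or if $m=1$ and a second moment is finite, the scaling limit is a Brownian bridge conditioned to stay above a frozen Brownian bridge.

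## 1 Introduction

Two descriptions of an unusually long busy period are classical. With light tails, the queue behaves as if it were critically loaded and traces a Brownian excursion. With heavy tails, one exceptional event is responsible. Both descriptions concern queues whose parameters are the same for every customer. In this paper we show that a third behaviour appears when the rates vary from one customer to the next and are held fixed under the conditioning.

Our starting point is the work of Bet, Selen and Zocca [2] on the Markovian $\Delta_{(i)}/G/1$ queue and its extension to general arrival rates. They encode the queue as a weighted Dyck path and express the law of the first busy period as a signed sum over *feasible allocations*. These are the paths that return to the diagonal whenever they move towards it, so their queue-length profile is a sawtooth. In [2] they arise from the inversion of a triangular matrix, and nothing suggests that the queue resembles them. We ask whether it ever does and, if so, which of the $2^{n-1}$ paths it selects.

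We answer this for i.i.d. arrival rates. The candidate is the *record allocation*, which empties the queue at every phase whose arrival rate is smaller than all later ones. For arbitrary distinct rates, we show that its term in the sum is an upper bound on the whole sum, and that the ratio is a probability involving independent geometric variables. We then locate a phase transition. On one side, under a power-law assumption on the smallest rates, this probability stays of order one and the conditioned queue follows a multiple of the record allocation. The largest queue length then obeys Dickman's law. On the other side the probability vanishes and there are no macroscopic teeth. By time reversal, the results on the path also apply to customers with random service rates. There the single big job of the heavy-tailed $M/G/1$ queue is replaced by a Poisson–Dirichlet family of big jobs.

The closest earlier results concern condensation in disordered systems. Without the constraint of staying above the diagonal, our conditioned measure is the stationary law of a closed Jackson network, whose excess mass collects at the slowest node [8, 13, 15]. Gravner, Tracy and Widom [9] found a related transition in a growth model, with fluctuations governed by the most extreme column. In our model the diagonal limits the mass that each phase can absorb, and this breaks up the condensate. Poisson–Dirichlet condensates are known to arise by a different mechanism, in homogeneous systems with size-dependent weights [4]. In the non-condensed regime, the closest works are by Mallein and Miłoś [14], on the persistence exponent above a frozen random wall, and by Hong and Liang [10], on walks in a time-random environment that are conditioned to stay positive and have a free endpoint.

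In Section 2 we define the model and state the results. Section 3 contains the proofs.

## 2 The model, the record allocation and main results

A single server works at exponential rate $\mu>0$. In *phase* $j$, that is, after exactly $j$ arrivals, the next customer arrives at rate $\lambda_j>0$. Let $S$ be the number of customers served in the first busy period, and put
$$s_n=\mathbb P(S=n),\qquad \rho_j=\frac{\mu}{\mu+\lambda_j}.$$
Only $\lambda_1,\dots,\lambda_n$ matter for the event $\{S=n\}$, so the size of the customer pool plays no role once it exceeds $n$.

Let $u_j$ be the number of services completed in phase $j$, and let $Q_j=\sum_{i\le j}(1-u_i)$ be the number of customers present at the end of that phase. Then $S=n$ exactly when $Q_j\ge1$ for $0<j<n$ and $Q_n=0$. Such a path has probability
$$\prod_{j<n}(1-\rho_j)\prod_{j\le n}\rho_j^{u_j}.\tag{2.1}$$
We write $\mathbb P_n$ for the law of $(Q_0,\dots,Q_n)$ given $S=n$.

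A feasible allocation is specified by the set $J=\{J_1<\dots<J_M=n\}$ of phases in which it empties the queue. With $J_0=0$, we call the intervals $(J_{k-1},J_k]$ its *teeth*. For $j<n$, let $j^+$ be the smallest element of $J$ larger than $j$, and set
$$T(J)=(-1)^{M-1}\prod_{k=1}^M\rho_{J_k}^{J_k-J_{k-1}}\prod_{j=1}^{n-1}\frac{\lambda_j}{\lambda_j-\lambda_{j^+}}.\tag{2.2}$$
Theorem 2.1 of [2] states that $s_n=\sum_J T(J)$. It is proved there for decreasing rates, and it extends to all distinct rates because both sides are rational functions. This identity motivates our question, but our proofs do not use it.

For distinct rates, the *record allocation* is
$$\mathcal R_n=\{j\le n:\ \lambda_j<\lambda_i\text{ for all }j<i\le n\}.$$
From now on $J_k$, $M$ and $j^+$ refer to $\mathcal R_n$. Its term and its queue-length profile are
$$T_n=T(\mathcal R_n),\qquad Q^{\rm rec}_j=j-\max\{J_k:J_k\le j\}.$$
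Exactly $M-1$ of the denominators in (2.2) are negative, so $T_n>0$. For the decreasing rates of [2], the record allocation has a single tooth.

Now let $\lambda_1,\lambda_2,\dots$ be i.i.d. with a continuous distribution function $F$, and let $\lambda_*\ge0$ be the lower edge of the support. We keep $\mathbb P$ for probabilities given the rates, and write $\mathbf P,\mathbf E$ when the rates are averaged as well. Thus $s_n$, $T_n$ and $\mathbb P_n$ are random. The transition is governed by
$$m=\mathbf E\Big[\frac{\mu+\lambda_*}{\lambda_1-\lambda_*}\Big]\in(0,\infty].$$
When $\lambda_*=0$, the condition $m<1$ says that the queue is overloaded. For $m<1$ we use the following assumption.

**(P)** There are $\alpha,c>0$ such that, on a right neighbourhood of $\lambda_*$, $F$ has a density $f$ with $c^{-1}x^{\alpha-1}\le f(\lambda_*+x)\le cx^{\alpha-1}$.

This covers Gamma, Weibull and Beta laws and their shifts. Under (P), finiteness of $m$ forces $\alpha>1$.

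**Theorem 2.1.** *Assume $m<1$ and (P). As $n\to\infty$, the following hold.*

*(i) The ratio $s_n/T_n$ converges in law to $\Theta\Theta'$, where $\Theta$ and $\Theta'$ are independent and take values in $(0,1]$. They are defined in (3.7).*

*(ii) For every $\varepsilon>0$,*
$$\mathbb P_n\Big(\max_{j\le n}\big|Q_j-(1-m)Q_j^{\rm rec}\big|>\varepsilon n\Big)\to0\quad\text{in probability}.$$

*(iii) If $\lambda_*=0$, then*
$$\log s_n=-(1+o_{\mathbf P}(1))\,\frac{1-m}{\mu}\sum_{j=1}^n\min_{j\le i\le n}\lambda_i,$$
*and the sum divided by $n^{1-1/\alpha}$ is tight in $(0,\infty)$.*

The teeth of $\mathcal R_n$ have the same law for every continuous $F$. Indeed, $J_1$ is uniform on $\{1,\dots,n\}$, and given $J_1,\dots,J_k$ with $J_k<n$, the next record is uniform on $\{J_k+1,\dots,n\}$. The tooth lengths are therefore distributed as the cycle lengths of a uniform permutation of $n$ objects. This leads to a universal limit.

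**Corollary 2.2.** *Assume $m<1$ and (P). Sample the rates, and then sample a path from $\mathbb P_n$. The numbers $u_j/((1-m)n)$, arranged in decreasing order, converge in finite-dimensional distributions to the Poisson–Dirichlet law with parameter 1. Moreover, for $x\ge1$,*
$$\mathbf P\Big(\max_jQ_j\le\frac{(1-m)n}{x}\Big)\to\varrho_{\rm D}(x),\qquad \frac{\mathbf E[\max_jQ_j]}{(1-m)n}\to0.6243\ldots,$$
*where $\varrho_{\rm D}$ is Dickman's function and the second limit is the Golomb–Dickman constant.*

Suppose next that $m\ge1$. The function $z\mapsto\mathbf E[(\mu+z)/(\lambda_1-z)]$ increases continuously from $0$ to $m$ on $(-\mu,\lambda_*)$. Hence there is a unique $\bar z\in(-\mu,\lambda_*]$ for which the variables
$$a_j=\frac{\mu+\bar z}{\lambda_j-\bar z}$$
have mean one. Put $\beta^2=\operatorname{Var}(a_1)$ and $\sigma^2=2+\beta^2$. If $m>1$, then $a_1$ is bounded, so $\beta<\infty$.

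When $\beta<\infty$, let $B^\circ$ and $W^\circ$ be independent standard Brownian bridges. Let $\mathcal E^\varepsilon$ be the law of $\sigma B^\circ+\beta W^\circ$ given $W^\circ$, conditioned on staying above $-\varepsilon$. This is a random probability measure on $C[0,1]$.

**Theorem 2.3.** *Let $F$ be any continuous law with $m\ge1$.*

*(i) Almost surely $s_n/T_n\to0$. The convergence is exponentially fast if $m>1$.*

*(ii) Almost surely, $\mathbb P_n(\max_jQ_j>\varepsilon n)\to0$ for every $\varepsilon>0$.*

*(iii) If $\beta<\infty$, the weak limit $\mathcal E=\lim_{\varepsilon\downarrow0}\mathcal E^\varepsilon$ exists almost surely. The law under $\mathbb P_n$ of the linearly interpolated path $(Q_{nt}/\sqrt n)_{t\in[0,1]}$ converges in distribution, as a random measure, to $\mathcal E$.*

Thus, among laws satisfying (P), the record allocation describes a long busy period if and only if $m<1$. In the boundary case $m=1$, $\beta=\infty$, we do not identify the order of the queue length beyond (ii).

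Let us also spell out the consequence for random service rates. Suppose that arrivals are Poisson with rate $\lambda$, and that customer $i$ has an exponential service time with rate $\mu_i$. If $d_i$ customers arrive during the $i$-th service, a busy period of size $n$ has weight proportional to $\prod_i(\lambda/(\lambda+\mu_i))^{d_i}$. For $j<n$, let $Q_j$ be the number of customers left behind by departure $n-j$, and put $Q_n=0$. Then $u_j=d_{n+1-j}$ for $j<n$ and $u_n=d_1+1$. Hence $Q$ has law $\mathbb P_n$, with $(\mu,\lambda_j)$ replaced by $(\lambda,\mu_{n+1-j})$. For i.i.d. $\mu_i$, Theorem 2.1(ii), Corollary 2.2 and Theorem 2.3(iii) therefore apply to the reversed path.

For example, let the $\mu_i$ be Gamma distributed. Averaging over them gives an $M/G/1$ queue with Pareto service times, and $m$ is its traffic intensity. If this queue is stable and is conditioned on $S=n$, a single service brings in about $(1-m)n$ customers [11, 12]. If the rates are frozen before conditioning, the same total is shared among the customers with record-low service rates, in Poisson–Dirichlet proportions.

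## 3 The shape of a long busy period

In Subsection 3.1 we give the ratio $s_n/T_n$ a probabilistic meaning. In Subsection 3.2 we estimate it tooth by tooth and prove Theorem 2.1. In Subsection 3.3 we prove Theorem 2.3 by comparing the path with an unconstrained bridge. Constants $C,c$ may change from line to line.

### 3.1 Isolating one term

For $-\mu<z<x$, let $\mathrm{Geo}(x,z)$ be the geometric law on $\{0,1,\dots\}$ with ratio $(\mu+z)/(\mu+x)$. Its mean is $(\mu+z)/(x-z)$. It can be generated from a standard exponential variable $e$ as
$$\Big\lfloor e\Big/\log\frac{\mu+x}{\mu+z}\Big\rfloor,\tag{3.1}$$
which is nondecreasing in $z$.

We build an auxiliary path $\hat Q$, with $\hat Q_0=\hat Q_n=0$, from independent variables.

- For $j\notin\mathcal R_n$, put $\hat Q_j=\hat Q_{j-1}+1-\hat u_j$, where $\hat u_j\sim\mathrm{Geo}(\lambda_j,\lambda_{j^+})$.
- For $j\in\mathcal R_n\setminus\{n\}$, draw $\hat Q_j$ afresh, with $\hat Q_j-1\sim\mathrm{Geo}(\lambda_{j^+},\lambda_j)$.

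Let $\mathcal G_n$ be the event that $\hat Q$ is a possible busy period. That is, $\hat Q_j\ge1$ for $0<j<n$, and $\hat Q_j\le\hat Q_{j-1}+1$ for $j\in\mathcal R_n$.

**Proposition 3.1.** *For any distinct positive rates,*
$$s_n=T_n\,\mathbb P(\mathcal G_n),\qquad \mathbb P_n=\mathbb P(\hat Q\in\cdot\mid\mathcal G_n).$$

*Proof.* Fix a path $Q$ with $S=n$. The sum of the $u_j$ over $(J_{k-1},J_k]$ equals $J_k-J_{k-1}+Q_{J_{k-1}}-Q_{J_k}$. Therefore
$$\prod_{j\le n}\rho_j^{u_j}=\prod_{k}\rho_{J_k}^{J_k-J_{k-1}}\prod_{j\notin\mathcal R_n}\Big(\frac{\rho_j}{\rho_{j^+}}\Big)^{u_j}\prod_{j\in\mathcal R_n\setminus\{n\}}\Big(\frac{\rho_{j^+}}{\rho_j}\Big)^{Q_j}.$$
The last two products, multiplied by $\prod_{j<n}|1-\rho_j/\rho_{j^+}|$, give $\mathbb P(\hat Q=Q)$. Moreover,
$$\frac{1-\rho_j}{|1-\rho_j/\rho_{j^+}|}=\frac{\lambda_j}{|\lambda_j-\lambda_{j^+}|}.$$
Hence (2.1) equals $T_n\mathbb P(\hat Q=Q)$, and both claims follow. ∎

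The construction has a geometric origin. Feasible allocations are the vertices of a Pitman–Stanley polytope [16], and $\hat Q$ is a random lattice point in the cone at the vertex that maximizes $\prod_j\rho_j^{u_j}$. Summing over vertex cones is the idea behind Brion's formula [3]. For linearly decreasing rates, a factorization of this kind appears in Daniels' work on epidemics [6].

For random rates, we generate each $\hat u_j$ by (3.1) from an exponential variable $e_j$. We let $u_j^*\sim\mathrm{Geo}(\lambda_j,\lambda_*)$ be generated from the same $e_j$. Then
$$u_j^*\le\hat u_j\quad\text{for } j\notin\mathcal R_n.\tag{3.2}$$
Under $\mathbf P$ the $u_j^*$ are i.i.d. with mean $m$. We write $X_i^*=\sum_{j\le i}(1-u_j^*)$.

### 3.2 Controlling the teeth

Throughout this subsection $m<1$ and (P) holds. Let $q$ be the quantile function of $F$, which is strictly increasing, and put
$$\delta=1-1/\alpha,\qquad\eta=\delta/2,\qquad\kappa=(1-m)/2.$$
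There is $p_0\in(0,1/4)$ such that
$$q(p)-\lambda_*\asymp p^{1/\alpha},\qquad q(y)-q(p)\ge c\,(y-p)\,y^{-\delta}\qquad(p\le p_0,\ p<y<1).\tag{3.3}$$
For $y\le2p_0$, both estimates follow by integrating the bounds on $f$. For larger $y$, use $q(y)-q(p)\ge q(2p_0)-q(p_0)$.

We first show that $\hat Q$ rises with slope close to $1-m$ inside a tooth. The difficulty is that rates just above the record value give $\hat u_j$ an infinite mean under $\mathbf P$.

**Lemma 3.2.** *Let $p\in(0,1)$, and let $Y_1,Y_2,\dots$ be independent and uniform on $(p,1)$. Given these, let $\xi_i\sim\mathrm{Geo}(q(Y_i),q(p))$ be independent. For every $\varepsilon>0$ there is $C_\varepsilon$ such that, for all $p$, all integers $\ell\ge0$ and all $x>0$,*
$$\mathbf P\Big(\Big|\sum_{r\le i}\xi_r-mi\Big|\ge x+\varepsilon i\ \text{ for some }i\le\ell\Big)\le C_\varepsilon\,(x^{-\eta}+\ell p^2).$$
*If $\lambda_*=0$, the same bound holds with $\xi_i$ replaced by*
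$$\zeta_i=\frac{\mu}{q(p)}\log\frac{q(Y_i)}{q(Y_i)-q(p)}.$$

*Proof.* The event is empty for $\ell=0$. By enlarging $C_\varepsilon$, we may assume that $x\ge1$ and that $p$ is small.

With probability at least $1-2\ell p^2$, all of $Y_1,\dots,Y_\ell$ exceed $p+p^2$. It therefore suffices to prove the bound $C_\varepsilon x^{-\eta}$ when the $Y_i$ are uniform on $(p+p^2,1)$.

Let $A=(\mu+q(p))/(q(Y_1)-q(p))$ be the conditional mean of $\xi_1$. Using (3.3) and splitting the integral at $2p$, we get
$$\mathbf E[A^{1+\eta}]\le C\int_{p+p^2}^1\Big(\frac{y^\delta}{y-p}\Big)^{1+\eta}dy\le Cp^{\delta(1+\eta)-2\eta}+C\int_0^1y^{-(1-\delta)(1+\eta)}dy\le C.$$
Since $\mathbf E[\xi_1^2\mid Y_1]=A+2A^2$, the moment $\mathbf E[\xi_1^{1+\eta}]$ is also bounded uniformly in $p$. As $p\to0$, the variable $A$ converges in law to $(\mu+\lambda_*)/(\lambda_1-\lambda_*)$. Uniform integrability gives $|\mathbf E\xi_1-m|\le\varepsilon/2$ for small $p$.

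Put $Z_i=\sum_{r\le i}(\xi_r-\mathbf E\xi_r)$. The event in the lemma forces $|Z_i|\ge x+\varepsilon i/2$ for some $i$. The von Bahr–Esseen inequality [17] states that $\mathbf E|Z_I|^{1+\eta}\le2I\,\mathbf E|Z_1|^{1+\eta}$. By Doob's inequality,
$$\mathbf P\big(\max_{i\le I}|Z_i|\ge t\big)\le CIt^{-1-\eta}.$$
Apply this with $t=x$ on the range $i\le x$, and with $t=\varepsilon2^{r-1}x$ on each range $2^rx<i\le2^{r+1}x$, $r\ge0$. The bounds sum to at most $C_\varepsilon x^{-\eta}$.

If $\lambda_*=0$, then $0\le\zeta_1\le A$, and $\zeta_1$ converges in law to $\mu/\lambda_1$, whose mean is $m$. The same proof applies. ∎

Theorem 2.1 concerns only the law of $(\lambda_1,\dots,\lambda_n)$ for each $n$. We may therefore take one sequence $U_1,U_2,\dots$ of independent uniform variables and set $\lambda_j=q(U_{n+1-j})$. In this subsection $\mathbb P$ denotes conditioning on the whole sequence. With this coupling, the teeth counted from the end do not depend on $n$.

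Let $1=R_1<R_2<\cdots$ be the lower record times of $(U_i)$, and put
$$p_k=U_{R_k},\qquad z_k=q(p_k),\qquad L_k=R_{k+1}-R_k.$$
The strong Markov property at the record times gives the following standard facts.

- The variables $p_1,\ p_2/p_1,\ p_3/p_2,\dots$ are independent and uniform. In particular $\mathbf E[p_k^a]=(1+a)^{-k}$ for $a>0$.
- Given $(p_k)$, the $L_k$ are independent and geometric on $\{1,2,\dots\}$, with success probabilities $p_k$.
- Given $(p_k)$ and $(L_k)$, the $U_i$ with $R_k<i<R_{k+1}$ are independent and uniform on $(p_k,1)$.

We have $R_M\le n<R_{M+1}$. For $k<M$, the $k$-th tooth from the end has $L_k$ phases and record rate $z_k$. The remaining tooth, $(0,J_1]$, has record rate $z_M$. We call it the *initial tooth*.

Put $V_1=0$. Given $(U_i)$, take independent variables
$$V_{k+1}\sim1+\mathrm{Geo}(z_k,z_{k+1}),\qquad \xi_{k,i}\sim\mathrm{Geo}\big(q(U_{R_{k+1}-i}),z_k\big)\qquad(k\ge1,\ 1\le i<L_k).$$
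In tooth $k<M$, we let $\hat Q$ start at $V_{k+1}$, take the steps $1-\xi_{k,i}$, and then be reset to $V_k$. In the initial tooth we use the exponential variables $e_j$, independent of everything else, and the final reset is to $V_M$. This realizes the auxiliary path of Subsection 3.1.

Let $D_k(\varepsilon)$ be the event that
$$V_k\le\varepsilon L_k\qquad\text{and}\qquad\Big|\sum_{r\le i}\xi_{k,r}-mi\Big|<V_{k+1}+\varepsilon i\quad\text{for all }i<L_k.$$

**Lemma 3.3.** *For every $\varepsilon>0$, we have $\sum_k\mathbf P(D_k(\varepsilon)^c)<\infty$.*

*Proof.* A geometric variable $V\ge1$ with success probability $\pi$ satisfies
$$\mathbf E[V^{-\eta}]\le\sum_{v\le1/\pi}\pi v^{-\eta}+\pi^\eta\le C\pi^\eta.\tag{3.4}$$
For $V_{k+1}$ we have $\pi=(z_k-z_{k+1})/(\mu+z_k)\le Cp_k^{1/\alpha}$. Apply Lemma 3.2 conditionally on $(p_k)$, $(L_k)$ and $(V_k)$. The second requirement then fails with probability at most
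$$C_\varepsilon\,\mathbf E\big[V_{k+1}^{-\eta}+L_kp_k^2\big]\le C_\varepsilon\,\mathbf E\big[p_k^{\eta/\alpha}+p_k\big],$$
which decays geometrically in $k$.

For the first requirement, take $k\ge2$ and condition on the record values. Then $V_k$ and $L_k$ are independent, $V_k$ has mean $(\mu+z_{k-1})/(z_{k-1}-z_k)$, and $L_k<t$ has probability at most $p_kt$. By (3.3), the conditional probability of $V_k>\varepsilon L_k$ is at most
$$\min\Big\{1,\frac{C_\varepsilon\,p_{k-1}^{\delta}}{1-p_k/p_{k-1}}\Big\}\le C_\varepsilon\,p_{k-1}^{\delta/2}\,(1-p_k/p_{k-1})^{-1/2}.$$
When $p_{k-1}>p_0$, this bound holds trivially for large $C_\varepsilon$. The two random factors on the right are independent, so the expectation decays geometrically as well. ∎

We need two further estimates. By Lemma 3.3 and Borel–Cantelli, $V_k/L_k\to0$ almost surely. Also $L_k\le R_{M+1}$ for $k\le M$, and $\mathbf P(R_{M+1}>an)=1/a$ for every integer $a\ge1$. Hence
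$$\max_{k\le M}V_k=o_{\mathbf P}(n).\tag{3.5}$$

Next, $p_M$ is the minimum of $n$ uniform variables, so $\mathbf E[np_M^2]\le2/n$. Given $J_1$ and $p_M$, Lemma 3.2 applies to the initial tooth. This gives
$$\mathbf P\big(|\hat Q_i-(1-m)i|\ge x+\varepsilon i\ \text{ for some }i<J_1\big)\le C_\varepsilon(x^{-\eta}+2/n).\tag{3.6}$$

*Proof of Theorem 2.1.* (i) Let $G_k$ be the event that tooth $k$ satisfies the constraints in $\mathcal G_n$:
$$V_{k+1}+\sum_{r\le i}(1-\xi_{k,r})\ge1\quad(i<L_k),\qquad V_k\le1+V_{k+1}+\sum_{r<L_k}(1-\xi_{k,r}).$$
On $D_k(\kappa)$, the height after $i$ steps is an integer larger than $\kappa i$, and $V_k\le\kappa(L_k-1)+1$. Thus $D_k(\kappa)\subseteq G_k$, and $\sum_k\mathbf P(G_k^c)<\infty$. Define
$$\Theta=\mathbb P(X_i^*\ge1\text{ for all }i\ge1),\qquad\Theta'=\mathbb P\Big(\bigcap_{k\ge1}G_k\Big),\tag{3.7}$$
where $\Theta$ is computed from an infinite sequence of rates independent of $(U_i)$. In queueing terms, $\Theta$ is the probability that the first busy period never ends when the rates are $\lambda_j-\lambda_*$ and $\mu+\lambda_*$.

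We first check that both variables are positive. Since $m<1$, we have $X_i^*\to\infty$ almost surely. For almost every sequence of rates there is thus a $K$ such that
$$\mathbb P\Big(K+\sum_{K<j\le i}(1-u_j^*)\ge1\text{ for all }i>K\Big)>0.$$
Intersecting with the independent event $u_1^*=\dots=u_K^*=0$ shows that $\Theta>0$.

Similarly, $\sum_k\mathbb P(G_k^c)<\infty$ almost surely, so $\mathbb P(\bigcap_{k\ge K}G_k)>0$ for some $K$. Consider the event that $V_k\le1$ and all $\xi_{k,i}$ vanish, for every $k<K$. It has positive probability, is independent of $\bigcap_{k\ge K}G_k$, and implies $G_1,\dots,G_{K-1}$. Hence $\Theta'>0$.

We turn to convergence. We have $\mathcal G_n=G^0\cap\bigcap_{k<M}G_k$, where
$$G^0=\{\hat Q_i\ge1\text{ for }0<i<J_1,\ \ V_M\le\hat Q_{J_1-1}+1\}.$$
Fix $K$, and let $G_K^*=\{X_i^*\ge1\text{ for }1\le i\le K\}$. Recall that $J_1$ is uniform on $\{1,\dots,n\}$ and that $z_M\to\lambda_*$. By (3.1) and (3.5), with probability tending to one,
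$$M>K,\qquad J_1>K,\qquad \hat u_j=u_j^*\ \ (j\le K),\qquad V_M\le\kappa(J_1-1)/2.$$
Now apply (3.6) with $\varepsilon=\kappa$ and $x=\kappa K/2$. Outside an event of probability $CK^{-\eta}+o(1)$, we also have $\hat Q_i>\kappa i/2$ for $K\le i<J_1$. When all of this holds, $G^0$ occurs if and only if $G_K^*$ does.

Put $\Theta_K=\mathbb P(G_K^*)$ and $\Theta_K'=\mathbb P(\bigcap_{k\le K}G_k)$. These two events are independent under $\mathbb P$, so Proposition 3.1 yields
$$\limsup_{n\to\infty}\mathbf E\Big|\frac{s_n}{T_n}-\Theta_K\Theta_K'\Big|\le CK^{-\eta}+\sum_{k>K}\mathbf P(G_k^c).\tag{3.8}$$
The variable $\Theta_K$ is a fixed function of $U_n,\dots,U_{n-K+1}$. On the other hand, $\Theta_K'\mathbf 1\{R_{K+1}\le n-K\}$ is a function of $U_1,\dots,U_{n-K}$. The two factors are therefore asymptotically independent, and their laws do not depend on $n$. As $K\to\infty$, these laws converge to those of $\Theta$ and $\Theta'$, and the right side of (3.8) vanishes. This proves (i).

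(ii) If $k<M$ and $D_k(\varepsilon)$ occurs, then throughout tooth $k$,
$$|\hat Q_j-(1-m)Q_j^{\rm rec}|\le2\max_{l\le M}V_l+\varepsilon n.$$
Almost surely only finitely many $D_k(\varepsilon)$ fail, and the error in those teeth does not depend on $n$. The initial tooth is covered by (3.6) with $x=\varepsilon n$. Together with (3.5), this gives
$$\max_j|\hat Q_j-(1-m)Q_j^{\rm rec}|=o_{\mathbf P}(n).$$
By Proposition 3.1, passing from $\hat Q$ to $\mathbb P_n$ multiplies probabilities by at most $T_n/s_n$. This factor is tight by (i), and (ii) follows.

(iii) Let $\ell_k=L_k$ for $k<M$, and $\ell_M=J_1$. The sum in the statement is
$$\Sigma_n=\sum_{k\le M}\ell_kz_k=\sum_{i\le n}q\big(\min(U_1,\dots,U_i)\big).$$
We have $\Sigma_n\ge nz_M$, and $\mathbf E[\min(U_1,\dots,U_i)^{1/\alpha}]\le i^{-1/\alpha}$. Only finitely many of the minima exceed $p_0$. So (3.3) shows that $\Sigma_n/n^\delta$ is tight in $(0,\infty)$.

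Taking logarithms in (2.2) gives
$$\log T_n=\sum_{k\le M}\frac{\ell_kz_k}{\mu}\,b_k+\sum_{k=2}^M\log\frac{z_k}{z_{k-1}-z_k},\tag{3.9}$$
where
$$b_k=\frac1{\ell_k}\sum_j\frac{\mu}{z_k}\log\frac{\lambda_j}{\lambda_j-z_k}-\frac{\mu}{z_k}\log\Big(1+\frac{z_k}{\mu}\Big)$$
and $j$ runs over the non-record phases of the tooth.

Apply the second part of Lemma 3.2 with $x=\varepsilon L_k$. By (3.4), the failure probabilities are summable in $k$, and $L_k\to\infty$ almost surely. Thus $b_k\to m-1$ almost surely along the complete teeth. For the initial tooth, the same lemma gives $b_M\to m-1$ in probability. Since $\Sigma_n\to\infty$, the first sum in (3.9) equals $(m-1+o_{\mathbf P}(1))\Sigma_n/\mu$.

By the strong law of large numbers, $\log p_k$ and $\log(p_{k-1}-p_k)$ are almost surely $O(k)$. By (3.3), so is the $k$-th term of the second sum in (3.9). Since $\mathbf EM\le1+\log n$, that sum is $O_{\mathbf P}(\log^2n)$. Finally, $\log(s_n/T_n)$ is tight by (i). ∎

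*Proof of Corollary 2.2.* By Theorem 2.1(ii), $u_{J_k}=(1-m)(J_k-J_{k-1})+o_{\mathbf P}(n)$ uniformly in $k$, and all other $u_j$ are uniformly $o_{\mathbf P}(n)$. Likewise,
$$\max_jQ_j=(1-m)\max_k(J_k-J_{k-1})+o_{\mathbf P}(n).$$
The ranked cycle lengths of a uniform permutation, divided by $n$, converge to the Poisson–Dirichlet law with parameter 1. The largest part of that law is at most $1/x$ with probability $\varrho_{\rm D}(x)$, and its mean is the Golomb–Dickman constant [1]. The means converge because $0\le Q_j\le n$. ∎

### 3.3 Lowering the barrier

When $m\ge1$, the event $\mathcal G_n$ is rare and we need a different comparison. Let $y\le n$ be an integer, and let $h$ be either an integer at most $1$ or $-\infty$. Consider the finite set of integer paths with
$$Q_0=0,\qquad Q_n=y,\qquad Q_j-Q_{j-1}\le1,\qquad Q_j\ge h\ \text{ for }0<j<n.$$
Let $\mathbb P_n^{h,y}$ be the law on this set that is proportional to $\prod_j\rho_j^{u_j}$. In particular $\mathbb P_n=\mathbb P_n^{1,0}$. The next lemma uses the standard monotone coupling of Gibbs samplers, which was applied to paths above a barrier in [5].

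**Lemma 3.4.** *For any positive rates, $\mathbb P_n^{h,y}$ and $\mathbb P_n^{h,y'}$ can be coupled so that the two paths differ everywhere by at most $|y-y'|$. For finite $h,h'$, the laws $\mathbb P_n^{h,y}$ and $\mathbb P_n^{h',y}$ can be coupled so that the paths differ everywhere by at most $|h-h'|$.*

*Proof.* Given the other coordinates, $Q_j$ has weights proportional to $(\rho_{j+1}/\rho_j)^x$ on the integer interval
$$\max(h,Q_{j+1}-1)\le x\le Q_{j-1}+1.$$
The quantiles of this law are nondecreasing in both endpoints of the interval, and they shift with the interval. Hence, if each endpoint moves by at most $d$, every quantile moves by at most $d$.

Let $d$ be the claimed bound. Run the Gibbs samplers for the two laws, updating the same uniformly chosen site $0<j<n$ with the same uniform variable. Start each from its highest path, which has $Q_j=j$ for $j<n$. The paths start within distance $d$ and remain so. Each sampler is reversible and aperiodic. It is also irreducible, since the highest path can be reached from any state by raising $Q_1,\dots,Q_{n-1}$ in turn. Any subsequential limit of the joint laws is the required coupling. ∎

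*Proof of Theorem 2.3.* We return to a single sequence $\lambda_1,\lambda_2,\dots$ of rates.

(i) By Proposition 3.1 and (3.2),
$$s_n/T_n\le\mathbb P(X_i^*\ge1\text{ for }0<i<J_1).$$
Under $\mathbf P$, the process $X^*$ is a nondegenerate random walk with drift $1-m\le0$, so it almost surely enters $(-\infty,0]$ at a positive time. Since $J_1\to\infty$ almost surely, the bound tends to zero for almost every sequence of rates.

If $m>1$, choose $a,\varepsilon>0$ with $\mathbf E[\min(u_1^*,a)]>1+2\varepsilon$. On $\mathcal G_n$ we have $\sum_{j\notin\mathcal R_n}\hat u_j\le n$, and hence $\sum_{j\le n}\min(u_j^*,a)\le n+aM$. Since $\mathbf E[2^M]=n+1$, almost surely $aM\le\varepsilon n$ for large $n$. For such $n$,
$$s_n/T_n\le\mathbb P\Big(\sum_{j\le n}\min(u_j^*,a)\le(1+\varepsilon)n\Big).$$
By Hoeffding's inequality, the right side has mean at most $e^{-2cn}$. By Markov's inequality and Borel–Cantelli, it is almost surely at most $e^{-cn}$ for large $n$.

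(ii) Given the rates, let $X_i=\sum_{j\le i}(1-u_j)$ with independent $u_j\sim\mathrm{Geo}(\lambda_j,\bar z)$. Then $u_j$ has mean $a_j$ and variance $v_j=a_j+a_j^2$. The law of $X$ given $X_n=y$ is $\mathbb P_n^{-\infty,y}$.

Since $\mathbf Ea_1=1$, almost surely
$$\max_{i\le n}\Big|\sum_{j\le i}(1-a_j)\Big|=o(n),\qquad\max_{j\le n}a_j=o(n),\qquad\sum_{j\le n}v_j=o(n^2).$$
Fix such rates. Kolmogorov's inequality gives $\max_{i\le n}|X_i|=o(n)$ in probability. By Lemma 3.4, a path with law $\mathbb P_n^{-\infty,0}$ can be coupled to stay within $|X_n|$ of $X$, so it is also uniformly $o(n)$.

Conditioning this path to stay at or above $-\lfloor\varepsilon n\rfloor$ changes its law by $o(1)$ in total variation. By Lemma 3.4 again, raising the barrier to $1$ moves the path by at most $\varepsilon n+1$. Since $\varepsilon$ is arbitrary, (ii) follows.

(iii) Note that $\mathbf Ev_1=\sigma^2$. By Donsker's theorem, the law of large numbers and Skorokhod's representation, we may couple the rates for different $n$ so that, almost surely and uniformly in $t\in[0,1]$,
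$$\frac1{\sqrt n}\sum_{j\le nt}(1-a_j)\to\beta W(t),\qquad\frac1n\sum_{j\le nt}v_j\to\sigma^2t,$$
where $W$ is a Brownian motion. Fix such a realization. Then $\max_{j\le n}v_j=o(n)$. The fourth central moment of $u_j$ is $v_j+9v_j^2$, so Lyapunov's condition holds. The functional central limit theorem for triangular arrays [7] shows that $X_{n\cdot}/\sqrt n$ converges in law to $\sigma B+\beta W$, with $B$ a Brownian motion and $W$ fixed.

To pin the endpoint we need a local limit theorem. Fix $s<t$, and let $\varphi$ be the characteristic function of $\sum_{sn<j\le tn}u_j$. For $|\theta|\le\pi$ and large $n$,
$$|\varphi(\theta)|^{-2}=\prod_j\big(1+2v_j(1-\cos\theta)\big)\ge1+4(1-\cos\theta)^2\sum_{i<j}v_iv_j\ge1+cn^2\theta^4.$$
Fourier inversion and dominated convergence now give the uniform local central limit theorem for this sum.

Fix $t<1$ and put $i=\lceil nt\rceil$. On the first $i$ steps, the density of $\mathbb P_n^{-\infty,0}$ with respect to the law of $X$ is
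$$\frac{\mathbb P(X_n-X_i=-x)}{\mathbb P(X_n=0)}\quad\text{at }x=X_i.$$
By the local limit theorem, this converges uniformly to the corresponding ratio of Gaussian densities. The rescaled bridge therefore converges on $[0,t]$. The same argument for the reversed increments gives tightness on $[1-t,1]$. Hence $\mathbb P_n^{-\infty,0}$, rescaled, converges on $[0,1]$ to the law of $\sigma B^\circ+\beta W^\circ$, where $W^\circ(t)=W(t)-tW(1)$.

This limit stays above $-\varepsilon$ with positive probability, by the support theorem for the Brownian bridge. For all but countably many $\varepsilon>0$, its minimum has no atom at $-\varepsilon$. For those $\varepsilon$, the rescaled law $\mathbb P_n^{-\lfloor\varepsilon\sqrt n\rfloor,0}$ converges to $\mathcal E^\varepsilon$.

Let $d$ be the Prokhorov distance on probability measures on $C[0,1]$, and let $\widetilde{\mathbb P}_n$ be the rescaled version of $\mathbb P_n$. For $\varepsilon,\varepsilon'$ outside the exceptional set, Lemma 3.4 gives
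$$d(\mathcal E^\varepsilon,\mathcal E^{\varepsilon'})\le|\varepsilon-\varepsilon'|,\qquad\limsup_{n\to\infty}d(\widetilde{\mathbb P}_n,\mathcal E^\varepsilon)\le\varepsilon.$$
The first bound extends to all $\varepsilon,\varepsilon'>0$, because $\varepsilon\mapsto\mathcal E^\varepsilon$ is left-continuous in total variation. By completeness, $\mathcal E=\lim_{\varepsilon\downarrow0}\mathcal E^\varepsilon$ exists. The second bound then shows that $\widetilde{\mathbb P}_n\to\mathcal E$ almost surely in our coupling, which implies convergence in distribution. ∎
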